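# Approximate $\mathcal H$-Consistency Bounds for Multi-Class Adversarial Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close a tractable method can come to the best adversarially robust linear classifier with $c$ classes. Inputs lie in the unit $\ell_p$ ball, and the distribution is otherwise arbitrary. We compare the adversarial error at radius $\gamma$ with the best-in-class error at radius $\gamma+\Delta$, through bounds with no minimizability gap.

We show that the max hinge loss loses a factor of at most $(2/\Delta)^{c-1}$. For small $\gamma$ and $\Delta$ and dimension above $c$, every non-negative convex loss of the scores loses a factor $(64\Delta)^{1-c}$, up to a constant depending on that loss. Weight penalties and larger training radii do not help.

We then remove the exponential dependence. After the sample is reweighted using effective resistances between labels, the standard max, sum and logistic losses all lose only a factor $2(c-1)/\Delta$. Up to an arbitrarily small loss in $\Delta$, this gives a polynomial-time algorithm that returns a linear classifier.

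Finally, for $\gamma=0$ and a small constant $\Delta$, no such algorithm achieves a factor $2^{(\log c)^{1-\delta}}$ unless P = NP, or a factor $c^{o(1)}$ under Gap-ETH.

## 1 Introduction

Classification algorithms seldom minimize the loss by which they are judged. They minimize a surrogate over a hypothesis set $\mathcal H$, and one would like to compare the result with the best classifier in $\mathcal H$. An $\mathcal H$-consistency bound (Awasthi et al., 2022a) makes this comparison through an inequality between two estimation errors.

Awasthi, Mao, Mohri and Zhong (2022b) proved such bounds for the multi-class max, sum and constrained losses. In the adversarial setting, they showed that the convex versions admit no non-trivial bound, already for two classes. They gave bounds for the $\rho$-margin versions, in terms of distribution-dependent minimizability gaps. Those losses are not convex, and their optimization was left open. What, then, can a tractable method guarantee relative to the best robust classifier in $\mathcal H$?

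We study this question for linear hypotheses. Since exact bounds are ruled out for convex losses, we allow a factor $\alpha$ and a slack $\Delta$ in the radius:

$$\mathcal R_{\ell_\gamma}(h)\le \Gamma\big(\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}\big)+\alpha\,\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}.\tag{1}$$

Here $\ell_\gamma$ is the adversarial 0/1 loss and $\ell$ is the surrogate. For two classes and $\gamma=0$, Ben-David et al. (2012) showed that the hinge loss has a factor of order $1/\Delta$, and that this is essentially optimal among convex margin losses.

The multi-class case behaves differently. Robustness asks that each score difference $h_i-h_j$ be large relative to its own slope, and these slopes can have $c-1$ different orders of magnitude. A convex loss measures them all on one scale. We determine the cost of this mismatch and give an algorithm that avoids it.

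| Method | Factor $\alpha$ | Conditions | Result |
|---|---|---|---|
| Any surrogate built on a convex loss $L$ | $\ge a_L(64\Delta)^{1-c}$ | small $\gamma,\Delta$; $d>c$ | Theorem 5 |
| Any symmetric convex loss | $\ge(64\Delta)^{1-c}$ | small $\gamma,\Delta$; $d>2c$; $\gamma=0$, or $p=\infty$ and a monotone loss | Theorem 6 |
| Max hinge loss | $\le(2/\Delta)^{c-1}$ | none | Corollary 7 |
| Reweighted max, sum or logistic loss | $\le 2(c-1)/\Delta$ | on a sample | Theorem 8 |
| Any polynomial-time algorithm with linear output | not $c^{o(1)}$ | $\gamma=0$, $\Delta=1/4000$; Gap-ETH | Theorem 9 |

*Table 1: Guarantees for linear hypotheses on the unit $\ell_p$ ball of $\mathbb R^d$.*

Section 2 sets up notation. Section 3 gives two general theorems for vector spaces of scoring functions. Section 4 applies them to linear hypotheses and states the negative results. Proofs and further related work are in the appendix.

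## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. Let $\|\cdot\|$ be the $\ell_p$ norm on $\mathbb R^d$, with $p\in[1,\infty]$, and let $\|\cdot\|_*$ be its dual. The input space is $\mathcal X=\{x:\|x\|\le1\}$. Throughout, $\gamma\ge0$ and $0<\Delta\le1$.

A hypothesis is a tuple $h=(h_1,\dots,h_c)$ of continuous functions on $\mathbb R^d$. The set $\mathcal H_{\rm lin}$ consists of all hypotheses with $h_y(x)=w_y\cdot x+b_y$, with no bound on the parameters. The margin and the adversarial 0/1 loss are

$$\rho_h(x,y)=h_y(x)-\max_{j\ne y}h_j(x),\qquad \ell_\gamma(h,x,y)=\sup_{\|x'-x\|\le\gamma}1_{\rho_h(x',y)\le0}.$$

Thus $\ell_0$ is the usual 0/1 loss, with ties counted as errors. We write $\mathcal R_\ell(h)=\mathbb E[\ell(h,x,y)]$ and $\mathcal R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$. A hat denotes the same quantities on a sample $(x_t,y_t)_{t\le m}$.

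A *score loss* is a function $L:\mathbb R^c\times\mathcal Y\to[0,\infty)$. Its adversarial version is

$$\tilde L(h,x,y)=\sup_{\|x'-x\|\le\gamma}L(h(x'),y).$$

The standard examples are:

- the max loss $\max_{j\ne y}\Phi(u_y-u_j)$ (Crammer and Singer, 2001);
- the sum loss $\sum_{j\neq y}\Phi(u_y-u_j)$ (Weston and Watkins, 1999);
- the constrained loss $\sum_{j\ne y}\Phi(\bar u-u_j)$, where $\bar u$ is the mean score (Lee et al., 2004);
- the logistic loss $\log_2\sum_je^{u_j-u_y}$.

We write $\tilde\Phi^{\max}_{\rm hinge}$ for the adversarial max loss with $\Phi(t)=\max\{0,1-t\}$.

We call $L$ *convex* if it is convex in $u$, and *symmetric* if it is invariant under relabeling the classes. We call it *monotone* if $L(u,y)\le L(u',y)$ whenever $u_y-u_j\ge u'_y-u'_j$ for all $j$.

The *factor* of a surrogate $\ell$ is the infimum of the $\alpha$ for which (1) holds with $\mathcal H=\mathcal H_{\rm lin}$, for all distributions and all $h$ of finite risk. Here $\Gamma$ may be any non-decreasing function with $\Gamma(t)\to0$ as $t\to0$.

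## 3 General theorems

In this section $\mathcal H=\mathcal F^c$, where $\mathcal F$ is a vector space of continuous functions. For a metric $s$ on $\mathcal Y$, define the *metric hinge loss*

$$\ell^s(h,x,y)=\sup_{\|x'-x\|\le\gamma}\ \max_{j\ne y}\ \max\Big\{0,\ 1-\frac{h_y(x')-h_j(x')}{s_{yj}}\Big\}.$$

It measures each pair of labels on its own scale. The learner does not know which metric suits the data. Our first theorem bounds the cost of using the uniform one.

**Theorem 1 (Single-scale bound).** Let $g\in\mathcal H$, let $s$ be a metric on $\mathcal Y$, and let $K\ge1$. Suppose that $|g_i(x')-g_j(x')|\le(K-1)s_{ij}$ for all $i,j$ and all $\|x'\|\le1+\gamma$. Then, for any distribution,

$$\mathcal R^*_{\tilde\Phi^{\max}_{\rm hinge},\mathcal H}\le K^{c-1}\,\mathbb P\big[\ell^s(g,x,y)>0\big].$$

We now describe a procedure that competes with all metrics at once.

An *obstruction* is a non-empty finite family of tuples $(t_a,x'_a,j_a,\beta_a)$, with $\|x'_a-x_{t_a}\|\le\gamma$, $j_a\ne y_{t_a}$ and $\beta_a>0$, such that

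$$\sum_a\beta_a\big(h_{y_{t_a}}(x'_a)-h_{j_a}(x'_a)\big)=0\qquad\text{for all }h\in\mathcal H.\tag{2}$$

It certifies that no hypothesis is robustly correct on all the examples $t_a$.

View each tuple as an edge of conductance $\beta_a$ between the labels $y_{t_a}$ and $j_a$. With $\chi_a=e_{y_{t_a}}-e_{j_a}\in\mathbb R^c$, set

$$\Lambda=\sum_a\beta_a\chi_a\chi_a^\top,\qquad R_a=\chi_a^\top\Lambda^+\chi_a,\qquad \pi_t=\sum_{a:\,t_a=t}\beta_aR_a.$$

Here $\Lambda^+$ is the pseudo-inverse, so $R_a$ is the effective resistance of the edge $a$.

**Lemma 2.** For any obstruction, $\sum_t\pi_t\le c-1$. Moreover, for every $g\in\mathcal H$ and every metric $s$,

$$\sum_t\pi_t\,\ell^s(g,x_t,y_t)\ge1.$$

**Resistance reweighting.** Start with $q_t=1/m$ for all $t$. While the examples of positive weight support an obstruction, compute its vector $\pi$ and update

$$q\leftarrow q-\theta\pi,\qquad\theta=\min_{t:\,\pi_t>0}q_t/\pi_t.$$

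For the final weights, write $\mathcal R^q_\ell(h)=\sum_tq_t\ell(h,x_t,y_t)$, and let $\mathcal R^{q,*}_{\ell,\mathcal H}$ be its infimum over $\mathcal H$.

We call $\ell$ *admissible* if $\ell\ge\ell_\gamma$ and if $\ell(\lambda h,x,y)\to0$ as $\lambda\to\infty$ whenever $\ell_\gamma(h,x,y)=0$. The adversarial logistic loss is admissible. So are the adversarial max and sum losses, for any non-increasing $\Phi$ with $\Phi(0)\ge1$ and $\Phi(+\infty)=0$.

**Theorem 3 (All-scales bound).** Suppose that $\mathcal F$ is finite-dimensional. Then resistance reweighting stops after at most $m$ rounds. For any admissible $\ell$ and any $h\in\mathcal H$,

$$\widehat{\mathcal R}_{\ell_\gamma}(h)\le\mathcal R^q_\ell(h)-\mathcal R^{q,*}_{\ell,\mathcal H}+(c-1)\inf_{g\in\mathcal H,\ s}\widehat{\mathcal R}_{\ell^s}(g),$$

where $s$ ranges over all metrics on $\mathcal Y$.

## 4 Bounds for linear hypotheses

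From now on $\mathcal H=\mathcal H_{\rm lin}$. The link with Section 3 is that a robust linear classifier supplies its own metric.

**Lemma 4.** Let $K=2/\Delta$. For any $h^*\in\mathcal H_{\rm lin}$, there are $g\in\mathcal H_{\rm lin}$ and a metric $s$ that satisfy the assumption of Theorem 1 and

$$\ell^s(g,x,y)\le K\,\ell_{\gamma+\Delta}(h^*,x,y)\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.$$

### 4.1 Negative results for convex losses

We say that a surrogate $\ell$, with values in $[0,\infty]$, is *built on* $L$ if $\ell\ge\tilde L$, with equality whenever all $w_y=0$. This covers training at any radius at least $\gamma$. It also covers any non-negative penalty on the $w_y$ that vanishes at zero, including norm constraints. For $\gamma=0$, it covers objectives that add a robustness term to the clean loss, such as TRADES (Zhang et al., 2019).

**Theorem 5 (Negative result for convex losses).** For every convex score loss $L$ there is $a_L>0$ with the following property. If $\gamma\le\frac1{10}$, $\Delta\le\frac1{128}$ and $d>c$, then every surrogate built on $L$ has factor at least

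$$a_L\,(64\Delta)^{1-c}.$$

For the logistic loss one can take $a_L=1/(128\,c\log_2(13c))$.

The constant $a_L$ leaves open whether it helps to tune the loss to $\Delta$ and $c$. For symmetric losses, the next result rules this out with a single distribution.

**Theorem 6 (Uniform negative result for symmetric losses).** Let $\gamma\le\frac1{10}$, $\Delta\le\frac1{128}$ and $d>2c$. Suppose that $\gamma=0$ or $p=\infty$. Then there is a distribution with

$$\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}\le(64\Delta)^{c-1}$$

and the following property. For every symmetric convex $L$, assumed monotone if $\gamma>0$, some minimizing sequence $(h^n)$ of $\mathcal R_{\tilde L}$ has $\mathcal R_{\ell_\gamma}(h^n)=1$ for all $n$.

For $\Delta=1/128$, a fraction $2^{1-c}$ of mislabeled data is therefore enough to make all these losses fail.

### 4.2 Adversarial max hinge loss

The max hinge loss matches these lower bounds, up to the numerical constant in the base.

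**Corollary 7 ($\mathcal H_{\rm lin}$-consistency bound of $\tilde\Phi^{\max}_{\rm hinge}$).** For any distribution and any $h\in\mathcal H_{\rm lin}$,

$$\mathcal R_{\ell_\gamma}(h)\le\mathcal R_{\tilde\Phi^{\max}_{\rm hinge}}(h)-\mathcal R^*_{\tilde\Phi^{\max}_{\rm hinge},\mathcal H}+\Big(\frac2\Delta\Big)^{c-1}\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}.$$

### 4.3 Reweighted losses

After reweighting, the binary factor $2/\Delta$ is multiplied by $c-1$ instead of being raised to that power.

**Theorem 8 ($\mathcal H_{\rm lin}$-consistency bound of reweighted losses).**

(i) For any sample, any admissible $\ell$, any $h\in\mathcal H_{\rm lin}$ and any $\Delta\in(0,1]$,

$$\widehat{\mathcal R}_{\ell_\gamma}(h)\le\mathcal R^q_\ell(h)-\mathcal R^{q,*}_{\ell,\mathcal H}+\frac{2(c-1)}\Delta\,\widehat{\mathcal R}^*_{\ell_{\gamma+\Delta},\mathcal H}.$$

(ii) Fix $p$ rational or infinite. Given a rational sample and rationals $\gamma\ge0$ and $\xi>0$, one can compute $\hat h\in\mathcal H_{\rm lin}$ such that, for all $\Delta\in(\xi,1]$,

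$$\widehat{\mathcal R}_{\ell_\gamma}(\hat h)\le\frac{2(c-1)}{\Delta-\xi}\,\widehat{\mathcal R}^*_{\ell_{\gamma+\Delta},\mathcal H}.$$

The time is polynomial in $c$, $1/\xi$ and the input length. If $\gamma=0$ or $p\in\{1,\infty\}$, one can take $\xi=0$, with time polynomial in $c$ and the input length.

The algorithm needs neither $\Delta$ nor the best-in-class error. Appendix B transfers its guarantee to the underlying distribution.

### 4.4 Negative results for polynomial-time algorithms

**Theorem 9 (Negative result for efficient algorithms).** Fix $p$, and let $\Delta=1/4000$. Suppose that a polynomial-time algorithm, given any sample with any $c$ and $d$, returns $h\in\mathcal H_{\rm lin}$ with

$$\widehat{\mathcal R}_{\ell_0}(h)\le\alpha(c)\,\widehat{\mathcal R}^*_{\ell_\Delta,\mathcal H}.$$

If $\alpha(c)=O\big(2^{(\log c)^{1-\delta}}\big)$ for some $\delta\in(0,1)$, then P = NP. If $\alpha(c)=c^{o(1)}$, then the Gap Exponential Time Hypothesis (Gap-ETH) fails.

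This dependence on $c$ is the price of staying in $\mathcal H$. To see this, replace each ratio $(h_y-h_j)/s_{yj}$ in $\ell^s$ by a free affine function $f_{yj}=-f_{jy}$. The result is a convex upper bound on the adversarial error of the one-versus-one vote. By Lemma 4, its minimal risk is at most $(2/\Delta)\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}$, for every $c$.

## 5 Conclusion

For $\gamma=0$ and a small fixed $\Delta$, competing with the best robust linear classifier has three regimes. The best symmetric convex loss over $\mathcal H_{\rm lin}$ loses a factor $2^{\Theta(c)}$. Polynomial-time algorithms over $\mathcal H_{\rm lin}$ can lose only $O(c)$, but under Gap-ETH not $c^{o(1)}$. Algorithms that may leave $\mathcal H_{\rm lin}$ lose only a constant. Thus the weighting of the examples can matter exponentially more than the choice among symmetric convex losses.

## Contents of Appendix

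- A. Related work
- B. Discussion on finite sample bounds
- C. Future work
- D. Proof of the general theorems
- E. Proof of negative results for convex losses
- F. Proof of $\mathcal H_{\rm lin}$-consistency bounds
- G. Proof of negative results for polynomial-time algorithms

## A Related work

Long and Servedio (2013) introduced realizable $\mathcal H$-consistency. Bounds of the form (1) measure how stable that property is when some of the data are not robustly separable. Bao et al. (2020) showed that convex margin losses are not calibrated for the binary adversarial loss with linear models. Frank and Niles-Weed (2023) and Frank (2025) treat binary adversarial consistency over all measurable functions. Mao et al. (2023) give multi-class bounds, with minimizability gaps, for smooth adversarial losses.

For two classes, limits of convex methods under a margin benchmark were proved by Long and Servedio (2011), Ben-David et al. (2012) and Daniely et al. (2014). Diakonikolas et al. (2020) use a two-radius benchmark for halfspaces.

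Tatsumi and Tanino (2014) stress that the margin maximized by standard multi-class SVMs differs from the geometric margin. Label-dependent margins, with scales given in advance, appear in Tsochantaridis et al. (2005).

The work closest to our lower bounds is that of Diakonikolas et al. (2026a). They observe that approximating a decision list forces exponentially large weights, and deduce a lower bound for the multi-class perceptron on Gaussian data. Our hard instance is also a decision list. The use of Jensen's inequality at a tie between two labels follows Awasthi et al. (2022b, Theorems 6 and 14).

Recent noise-tolerant multi-class algorithms assume a Gaussian marginal (Diakonikolas et al., 2026a), a log-concave marginal (Diakonikolas et al., 2026b), or a mixture condition together with a margin (Adhikari and Zeng, 2026). Theorem 8 assumes only bounded inputs.

Resistance reweighting is an instance of the local-ratio method (Bar-Yehuda and Even, 1985). Removing whole infeasible subsystems, as in Amaldi and Kann (1998), gives a factor that grows with the number of parameters. The first claim of Lemma 2 is Foster's theorem (Foster, 1949). Effective resistances serve as importance weights in Spielman and Srivastava (2011).

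## B Discussion on finite sample bounds

**Corollary 10.** Let $\hat h$ be computed as in Theorem 8(ii) from $m$ independent examples. Fix $\Delta\in(\xi,1]$ and let $\alpha=2(c-1)/(\Delta-\xi)$. Then, with probability at least $1-\delta$,

$$\mathcal R_{\ell_\gamma}(\hat h)\le\alpha\,\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}+\sqrt{\frac{2c(c+d)\log(mc)}m}+(\alpha+1)\sqrt{\frac{\log(2/\delta)}{2m}}.$$

*Proof.* Treat the numbers $b_i-b_j-\gamma\|w_i-w_j\|_*$ as free parameters. The losses on $m$ examples are then determined by which of $m(c-1)$ linear forms, in at most $c(c+d)$ variables, are positive. By Sauer's lemma, the growth function satisfies $\Pi(m)\le(mc)^{c(c+d)}$.

By the growth-function bound (Mohri et al., 2018, Chapter 3), with probability at least $1-\delta/2$, every $h$ satisfies

$$\mathcal R_{\ell_\gamma}(h)\le\widehat{\mathcal R}_{\ell_\gamma}(h)+\sqrt{2\log\Pi(m)/m}+\sqrt{\log(2/\delta)/(2m)}.$$

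Hoeffding's inequality, applied to hypotheses approaching the infimum, gives

$$\widehat{\mathcal R}^*_{\ell_{\gamma+\Delta},\mathcal H}\le\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}+\sqrt{\log(2/\delta)/(2m)}$$

with probability at least $1-\delta/2$. Combine these two inequalities with Theorem 8(ii). ∎

## C Future work

We do not know whether the linear dependence on $c$ in Theorem 8 is optimal. Theorem 9 leaves room for a smaller power of $c$. The constants $2$ and $1/64$ in the bounds for convex losses do not match. Theorems 1 and 3 apply to non-linear features, but Lemma 4 uses linearity in the input, so the comparison with the best robust neural network remains open.

## D Proof of the general theorems

**Proof of Theorem 1.** Take a minimum spanning tree of $(\mathcal Y,s)$, with edges $E_1,\dots,E_{c-1}$ of lengths $d_1\le\dots\le d_{c-1}$. Set

$$\lambda_k=\min_{l\le k}K^{l-1}/d_l.$$

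This sequence is non-increasing, and $\lambda_kd_k\le K^{k-1}$.

Define $f\in\mathcal H$ by $f_1=0$ and by $f_i-f_j=\lambda_k(g_i-g_j)$ on each edge $E_k=\{i,j\}$. All inequalities below are at points with $\|x'\|\le1+\gamma$. Summing along tree paths gives, for all $i,j$,

$$|f_i-f_j|\le\sum_{k=1}^{c-1}(K-1)K^{k-1}=K^{c-1}-1.$$

Hence $\tilde\Phi^{\max}_{\rm hinge}(f,x,y)\le K^{c-1}$ everywhere. It remains to show that this loss vanishes when $\ell^s(g,x,y)=0$.

Fix such an $(x,y)$ and a label $j\ne y$. Let $k$ be the largest index of an edge on the tree path from $y$ to $j$. By minimality of the tree, $s_{yj}\ge d_k$.

Let $l\le k$ attain the minimum defining $\lambda_k$, so that $\lambda_n=\lambda_k$ for $l\le n\le k$. Only edges of index $n<l$ contribute to the difference between $f_y-f_j$ and $\lambda_k(g_y-g_j)$. Since $0\le\lambda_n-\lambda_k\le\lambda_n$ for these edges,

$$|f_y-f_j-\lambda_k(g_y-g_j)|\le\sum_{n<l}(K-1)K^{n-1}=K^{l-1}-1.$$

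On the ball of radius $\gamma$ around $x$, we have

$$\lambda_k(g_y-g_j)\ge\lambda_ks_{yj}\ge\lambda_kd_l=K^{l-1}.$$

Thus $f_y-f_j\ge1$ on that ball. ∎

**Proof of Lemma 2.** We have $\sum_t\pi_t=\operatorname{tr}(\Lambda^+\Lambda)=\operatorname{rank}\Lambda$. This is at most $c-1$, because $\Lambda\mathbf 1=0$.

For the second claim, write $i_a=y_{t_a}$, $s_a=s_{i_aj_a}$ and $Z=\sum_a\beta_as_a>0$. We first show that

$$s_a\le R_aZ\qquad\text{for every }a.\tag{3}$$

Let $v=\Lambda^+\chi_a$. Since $\chi_a$ lies in the range of $\Lambda$, we have $\Lambda v=\chi_a$. So $v$ is harmonic at every label other than $i_a$ and $j_a$.

By the maximum principle, $v$ takes values in $[v_{j_a},v_{i_a}]$ on the connected component of the edge $a$. It is constant on every other component. Therefore $|\chi_{a'}\cdot v|\le\chi_a\cdot v=R_a$ for every edge $a'$.

Define $\psi\in\mathbb R^c$ by $\psi_k=s_{kj_a}$. Then $\chi_a\cdot\psi=s_a$, and the triangle inequality gives $|\chi_{a'}\cdot\psi|\le s_{a'}$. Hence

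$$s_a=v^\top\Lambda\psi=\sum_{a'}\beta_{a'}(\chi_{a'}\cdot v)(\chi_{a'}\cdot\psi)\le R_aZ,$$

which is (3).

Now let $m_a=g_{i_a}(x'_a)-g_{j_a}(x'_a)$. Using (3), then the definition of $\ell^s$, and then (2),

$$\sum_t\pi_t\ell^s(g,x_t,y_t)\ge\frac1Z\sum_a\beta_as_a\,\ell^s(g,x_{t_a},y_{t_a})\ge\frac1Z\sum_a\beta_a(s_a-m_a)=1.\qquad∎$$

**Proof of Theorem 3.** Each round keeps $q$ non-negative and sets a positive weight to zero. So there are at most $m$ rounds.

Let $\theta_n$ and $\pi^n$ be the step and the vector used in round $n$. Then $\sum_n\theta_n\pi^n_t\le1/m$ for each $t$. By Lemma 2, for any $g$ and $s$,

$$1-\sum_tq_t\le(c-1)\sum_n\theta_n\le(c-1)\sum_n\theta_n\sum_t\pi^n_t\,\ell^s(g,x_t,y_t)\le(c-1)\widehat{\mathcal R}_{\ell^s}(g).\tag{4}$$

Next we show that $\mathcal R^{q,*}_{\ell,\mathcal H}=0$. This is trivial if $q=0$. Otherwise, consider the linear functionals $h\mapsto h_{y_t}(x')-h_j(x')$ with $q_t>0$, $\|x'-x_t\|\le\gamma$ and $j\ne y_t$.

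They form a compact subset of the finite-dimensional dual of $\mathcal H$, so their convex hull is compact. The hull excludes $0$, since no obstruction remains. By strict separation, some $h^\circ\in\mathcal H$ makes all of them positive. Admissibility then gives $\mathcal R^q_\ell(\lambda h^\circ)\to0$ as $\lambda\to\infty$.

Finally, $\ell_\gamma\le\min\{1,\ell\}$ implies

$$\widehat{\mathcal R}_{\ell_\gamma}(h)\le\mathcal R^q_\ell(h)+1-\sum_tq_t.$$

The theorem follows from (4). ∎

## E Proof of negative results for convex losses

Both proofs use one configuration in $\mathbb R^{c+1}$, with any further coordinates set to zero. Let $r=64\Delta\le\frac12$. Consider the following weighted pairs of labeled *core points*, where $2\le k\le c$.

| Pair | Weight | First point, label | Second point, label |
|---|---|---|---|
| $P_k$ | $r^{k-2}$ | $(\frac14+2\Delta)e_k+4\Delta r\,e_{k+1}$, label $k$ | $(\frac14-2\Delta)e_k+\frac18e_{k-1}$, label $1$ |
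| $Q_k$ | $r^{k-2}$ | $(\frac14+2\Delta)e_k+\frac12e_{k-1}$, label $k$ | $(\frac14-2\Delta)e_k+\frac38e_{k-1}$, label $k-1$ |
| $N$ | $r^{c-1}$ | $0$, label $c$ | $\frac18e_c+4\Delta e_{c+1}$, label $1$ |

Each core point $z$ inherits the weight $\omega_z$ of its pair. If $z$ has label $i$ and its partner has label $j$, let $m_z(h)=h_i(z)-h_j(z)$.

Each core point also gives an *example*. In $P_k$ and $Q_k$, add $\gamma e_k$ to the first point and subtract it from the second. In $N$, leave both points unchanged. Every example is within distance $\gamma$ of its core point and has $\ell_1$ norm at most $\frac34+2\Delta+\gamma<1$.

Call the example $(0,c)$ *bad*, and the other $4c-3$ examples *good*.

**Lemma 11.**

(i) Every $h\in\mathcal H_{\rm lin}$ satisfies $\sum_z\omega_zm_z(h)=0$.

(ii) Some $h^*\in\mathcal H_{\rm lin}$ has $\ell_{\gamma+\Delta}=0$ on all good examples.

*Proof.* (i) In a pair with points $z,z'$ and labels $i,j$, the two margins sum to $(w_i-w_j)\cdot(z-z')$.

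Let $\zeta_k=4\Delta e_k+\frac18e_{k-1}$. The difference $z-z'$ is $\zeta_k$ for $Q_k$ and $-\zeta_{c+1}$ for $N$. The differences for $P_k$ and $Q_k$ add up to

$$8\Delta e_k+4\Delta r\,e_{k+1}=r\zeta_{k+1}.$$

For $2\le k\le c$, the coefficient of $w_k$ therefore receives $r^{k-1}\zeta_{k+1}$ from $P_k$ and $Q_k$. It receives $-r^{k-1}\zeta_{k+1}$ from $Q_{k+1}$, or from $N$ if $k=c$. So it vanishes. The coefficients of all the $w_k$ sum to zero, so that of $w_1$ vanishes too.

(ii) We have $\gamma+\Delta<\frac18$. By inspection, there is $\mu>0$ such that every $x'$ within $\gamma+\Delta$ of a good example with label $y$ satisfies:

- $x'_y\ge\frac14+\mu$, if $y\ge2$;
- $x'_k<\frac14$, for $y<k\le c$;
- $|x'_k-\frac14|\le2$, for all $k$.

Take $h^*_1=0$ and $h^*_k(x)=M^k(x_k-\frac14)$ for $k\ge2$, with $M>\max\{1,2/\mu\}$. At such an $x'$, labels above $y$ have negative scores, while $h^*_y\ge0$. If $y\ge2$, labels below $y$ have scores at most $2M^{y-1}<\mu M^y\le h^*_y$. ∎

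For a convex score loss $L$ and labels $i\ne j$, define

$$\phi_{ij}(t)=\inf\{L(u,i):u_i-u_j=t\}.$$

This function is finite, non-negative and convex. At the example with core point $z$, label $i$ and partner label $j$, the loss $\tilde L$ is at least $\phi_{ij}(m_z(h))$.

**Proof of Theorem 5.** Subtracting a label-dependent constant from $L$ and $\ell$ changes no estimation error. So assume that $\inf_uL(u,y)=0$ for each $y$.

Suppose first that $\inf_{t\le0}\phi_{ij}(t)=0$ for some $i\ne j$. On the point mass at $(0,i)$, constant hypotheses with error $1$ have arbitrarily small surrogate risk. The best-in-class error is $0$, so the factor is infinite.

Otherwise, rescale so that $\phi_{ij}\ge1$ on $(-\infty,0]$ for all $i\ne j$. Choose the following quantities, which depend only on $L$.

- By continuity, there is $t_0>0$ with $\phi_{21}>\frac12$ on $(-\infty,t_0]$.
- Since $\inf\phi_{c1}=0$, there is $t_1>0$ with $\phi_{c1}(t_1)\le\frac12$. Convexity gives $\phi_{c1}(-t)\ge t/(2t_1)$ for $t\ge0$.
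- There is $v\in\mathbb R^c$ with $L(v,2)\le\frac18$. Let $A=\max_yL(v,y)$, which is at least $1$.

Set

$$\beta=\frac1{16A},\qquad\eta=\frac{t_1}{t_0}r^{c-1},\qquad a_L=\frac{t_0}{64\,cA\,t_1}.$$

We must show that the factor is at least $a_Lr^{1-c}=\beta/(4c\eta)$. Every factor is at least $1$, as a single point with two equally likely labels shows. So we may assume that $\eta\le\beta$.

Put mass $\eta$ on the bad example, and spread mass $\beta$ evenly over the good examples. Put the remaining mass, which is at least $\frac78$, on the first example of $P_2$. Let $z_0$ be its core point.

By Lemma 11(ii), $\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}\le\eta$. The constant hypothesis $v$ has surrogate risk at most $\frac18+2\beta A=\frac14$.

Let $h$ have surrogate estimation error below $\frac18$, so that $\mathcal R_\ell(h)<\frac38$. Then $\phi_{21}(m_{z_0}(h))<\frac37$, which gives $m_{z_0}(h)>t_0$.

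Suppose that all good core points had $m_z(h)\ge0$. By Lemma 11(i), the margin of the bad point would be below $-t_0r^{1-c}$. This would give

$$\mathcal R_\ell(h)\ge\eta\,\frac{t_0r^{1-c}}{2t_1}=\frac12,$$

a contradiction. So $h$ errs on a good example, and $\mathcal R_{\ell_\gamma}(h)\ge\beta/(4c)$. Letting the estimation error tend to $0$ in (1) proves the bound.

For the logistic loss, $\phi_{ij}(t)=\log_2(1+e^{-t})$. Take $t_0=\frac12$, $t_1=1$ and $v=\ln(12c)\,e_2$. Then $A\le\log_2(13c)$, which gives the stated constant. ∎

**Proof of Theorem 6.** Add $c$ coordinates with unit vectors $a_1,\dots,a_c$, and let $\kappa=\frac19>\gamma$. For a core point with label $i$ and partner label $j$:

- add $\kappa(a_i+a_j)$ to the core point;
- add $\kappa(a_i+a_j)+\gamma(a_i-a_j)$ to its example.

Since $\gamma=0$ or $p=\infty$, each example is still within distance $\gamma$ of its core point. It also lies in $\mathcal X$. For $p=\infty$ this is clear, and for $\gamma=0$ its $\ell_1$ norm is at most $\frac34+\frac1{64}+\frac29<1$.

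Lemma 11 remains true, because the differences within pairs are unchanged and $h^*$ ignores the new coordinates.

Give the examples probabilities proportional to $\omega_z$. Then $\mathcal R^*_{\ell_{\gamma+\Delta},\mathcal H}\le r^{c-1}$. By symmetry, all $\phi_{ij}$ equal one convex function $\phi$. Jensen's inequality and Lemma 11(i) give

$$\mathcal R_{\tilde L}(h)\ge\phi(0)\qquad\text{for every }h\in\mathcal H_{\rm lin}.$$

Given $\epsilon>0$, choose $v$ with $v_1=v_2$ and $L(v,1)\le\phi(0)+\epsilon$. Averaging over permutations of $3,\dots,c$, we may take

$$v=(A+B,\,A+B,\,A,\dots,A).$$

If $L$ is monotone, we may also take $B\ge0$. Define

$$h_k(x)=A+\frac{B\,(a_k\cdot x)}{\kappa-\gamma}.$$

Consider an example with label $i$ and partner label $j$.

- If $\gamma=0$, its score vector is a permutation of $v$, with the value $A+B$ at $i$ and $j$.
- If $\gamma>0$, every $x'$ in its ball has $a_i\cdot x'\ge\kappa\ge a_j\cdot x'$, and $a_k\cdot x'\le\gamma$ for the other $k$. So $h_i-h_j\ge0$ and $h_i-h_k\ge B$ on the ball, and monotonicity applies.

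In both cases the loss $\tilde L$ is at most $L(v,1)$. Hence $\mathcal R_{\tilde L}(h)\le\phi(0)+\epsilon$. However, $h_i=h_j$ at the core point, so $\ell_\gamma=1$ on every example. Letting $\epsilon\to0$ gives the required sequence. ∎

## F Proof of $\mathcal H_{\rm lin}$-consistency bounds

**Proof of Lemma 4.** Let $\mathcal Y^*$ be the set of labels $y$ such that $\ell_{\gamma+\Delta}(h^*,x,y)=0$ for some $x\in\mathcal X$. If it is empty, take $g=0$ and any metric.

Otherwise, for $i,j\in\mathcal Y^*$, set

$$g_i=h^*_i,\qquad s_{ij}=\Delta\|w^*_i-w^*_j\|_*.$$

Let $i\ne j$ be in $\mathcal Y^*$. Write $f=g_i-g_j$ and $w=w^*_i-w^*_j$. The function $f$ takes both signs, so $w\ne0$. Thus $s$ is a metric on $\mathcal Y^*$.

If $\ell_{\gamma+\Delta}(h^*,x,i)=0$, then $f(x)>(\gamma+\Delta)\|w\|_*$. This has two consequences.

- On the ball of radius $\gamma$ around $x$, we have $f>s_{ij}$.
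- Every $x'$ with $\|x'\|\le1+\gamma$ is within $2+\gamma$ of $x$, so $f(x')>-(2-\Delta)\|w\|_*=-(K-1)s_{ij}$.

Exchanging $i$ and $j$ gives $|f(x')|\le(K-1)s_{ij}$.

Now fix $i_0\in\mathcal Y^*$. For each $k\notin\mathcal Y^*$, set $g_k=g_{i_0}-1$, and extend $s$ by attaching $k$ to $i_0$ with an edge of length $1$. Since $K\ge2$, the bound $|g_i-g_j|\le(K-1)s_{ij}$ now holds for all pairs.

If $\ell_{\gamma+\Delta}(h^*,x,y)=0$ and $k\notin\mathcal Y^*$, then $g_y-g_k\ge s_{yi_0}+1=s_{yk}$ on the ball around $x$. So $\ell^s(g,x,y)=0$ at every such point. At all other points, $\ell^s(g,x,y)\le1+(K-1)=K$. ∎

**Proof of Corollary 7.** Theorem 1 and Lemma 4 give, for every $h^*$,

$$\mathcal R^*_{\tilde\Phi^{\max}_{\rm hinge},\mathcal H}\le(2/\Delta)^{c-1}\mathcal R_{\ell_{\gamma+\Delta}}(h^*).$$

Take the infimum over $h^*$ and use $\ell_\gamma\le\tilde\Phi^{\max}_{\rm hinge}$. ∎

**Proof of Theorem 8.** Part (i) follows from Theorem 3 and Lemma 4.

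For (ii), we show how to carry out one round. The round returns either a hypothesis that is correct at radius $\gamma$ on all remaining examples, or an obstruction at radius $\gamma+\xi$.

Given a rational $w$, we can compute $u$ on the grid of mesh $\xi/(2d)$ such that

$$\|u\|\le\gamma+\xi,\qquad w\cdot u\ge\gamma\|w\|_*.$$

To do so, take the maximizer of $w\cdot u$ on the ball of radius $\gamma$. Move each coordinate to the grid, in the direction of the sign of $w_i$, by at most $\xi/d$. If $\gamma=0$ or $p\in\{1,\infty\}$, use an exact maximizing vertex instead, with $\xi=0$.

This gives an oracle. At a query $h$, for each remaining example $t$ and each $j\ne y_t$, compute $u$ for $w=w_{y_t}-w_j$ and test

$$h_{y_t}(x_t-u)-h_j(x_t-u)\ge1.$$

If all tests pass, then $h$ is correct at radius $\gamma$ on the remaining examples, and we return it. Otherwise the oracle reports a violated linear inequality. Its encoding length is polynomially bounded, independently of $h$.

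The ellipsoid method decides emptiness of a rational polyhedron in polynomial time, given a separation oracle and a bound on the encoding length of its inequalities (Grötschel et al., 1988, Chapter 6). Run it with our oracle.

Suppose that no query passes all tests. Then the run is also a valid run for the polyhedron defined by the polynomially many reported inequalities, so that polyhedron is empty. By Farkas' lemma, a non-zero non-negative combination of their left-hand sides vanishes identically. Linear programming finds such a combination, and it is an obstruction at radius $\gamma+\xi$.

The vector $\pi$ is rational, has polynomial length, and depends only on the support of $q$. So the length of a common denominator of $q$ grows by a polynomial amount in each of the at most $m$ rounds. The total time is polynomial.

The final $\hat h$ errs only on examples with $q_t=0$. Hence $\widehat{\mathcal R}_{\ell_\gamma}(\hat h)\le1-\sum_tq_t$. Apply (4) and Lemma 4 with radius $\gamma+\xi$ and slack $\Delta-\xi$. ∎

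## G Proof of negative results for polynomial-time algorithms

**Proof of Theorem 9.** We reduce from Minimum Monotone Satisfying Assignment (MMSA). The input is a circuit of AND and OR gates, and the goal is to satisfy it with as few true variables as possible.

With a linear increase in size, we may assume that OR gates have two distinct inputs, that AND gates have one or two distinct inputs, and that each node feeds at most two gates. The output node $o$ feeds none. Let $n$ be the number of nodes, including the variables.

*The sample.* Use one label for each node and one more label $0$, so that $c=n+1$. Each node $g$ has a coordinate $e_g$. Define the following *tests* $\tau=(i,j,z)$:

- $(0,g,e_g)$, for each variable $g$;
- $(a,g,e_a)$, for each gate $g$ and each input $a$ of $g$;
- $(g,0,e_a-e_g)$, for each AND gate $g$ and each input $a$ of $g$;
- $(g,0,e_a+e_b-e_g)$, for each OR gate $g$ with inputs $a,b$;
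- $(o,0,e_o)$.

Tests of the first kind are *soft*, and the others are *hard*. Each node is a label in at most six tests.

Give each test its own further coordinate $e_\tau$, and two examples

$$\big(\tfrac14(e_\tau+z),\ i\big),\qquad\big(\tfrac14(e_\tau-z),\ j\big).$$

Both have $\ell_1$ norm at most $1$. Repeat the examples of each hard test $n+1$ times.

*From a hypothesis to an assignment.* If $h$ is correct on both examples of a test, then $(w_i-w_j)\cdot z>0$.

Suppose that $h$ makes $E\le n$ errors. Then it is correct on all hard tests. With $t_g=(w_g-w_0)\cdot e_g$, these tests imply:

- $t_g<t_a$ for each input $a$ of an AND gate $g$;
- $t_g<t_a+t_b$ for an OR gate $g$ with inputs $a,b$;
- $t_o>0$.

Set a variable $g$ to true when $t_g>0$. By induction, every node with $t_g>0$ is true, so the circuit is satisfied. Each true variable causes an error on its soft test, so there are at most $E$ of them.

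If $E>n$, the all-true assignment satisfies the circuit and has at most $E$ true variables.

*From an assignment to a hypothesis.* Take a satisfying assignment with $k$ true variables. We define vectors $v_g$ in topological order, writing $\sigma_g=|v_g\cdot e_g|$. Set $v_0=0$, $\sigma_0=0$ and $\epsilon=24^{-n}/16$. In the table, sums run over the inputs of $g$.

| Node $g$ | $\mu$ | $v_g$ |
|---|---|---|
| true variable | | $e_g$ |
| false variable | | $-\epsilon e_g$ |
| false gate | largest $\sigma$ of a false input | $-2\mu\sum_ae_a-6\mu e_g$ |
| true AND gate | smallest $\sigma$ of an input | $\frac\mu2\sum_ae_a+\frac\mu4e_g$ |
| true OR gate, with a true input $a$ and other input $b$ | $\sigma_a$ | $\frac\mu2e_a-\frac\mu8e_b+\frac\mu4e_g$ |

In all cases $\|v_g\|_1\le5\sigma_g$. True nodes have $\sigma\ge4^{-n}$, and false nodes have $0<\sigma\le6^n\epsilon=4^{-n}/16$.

We claim that every test, other than the soft tests of true variables, satisfies

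$$(v_i-v_j)\cdot z\ge\tfrac16\max\{\sigma_i,\sigma_j\}.\tag{5}$$

This is immediate for false variables and for the output test. For the tests of a gate $g$, the left-hand side is as follows.

- **False gate**, with $\sigma_g=6\mu$. It is at least $\mu$ for a false input, and equals $\sigma_a+2\mu$ for a true input $a$. It is at least $2\mu$ for the tests against label $0$.
- **True AND gate**, with $\sigma_g=\mu/4$. It is at least $\sigma_a/2$ for an input $a$, and equals $\mu/4$ against label $0$.
- **True OR gate**, with $\sigma_g=\mu/4$. It equals $\mu/2$ for the input $a$, and $\mu/8$ against label $0$. For the input $b$, it equals $\sigma_b+\mu/8$ if $b$ is true. It is at least $\mu/16$ if $b$ is false, since then $\sigma_b\le\mu/16$.

This proves (5).

For a test $\tau=(i,j,z)$, let $\nu_\tau=\min\{\sigma_i,\sigma_j\}$. Define $h$ by

$$w_l=v_l+\sum_{\tau\text{ with label }l}6(\sigma_l+\nu_\tau)e_\tau,\qquad b_l=-\tfrac32\sigma_l.$$

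Then $w_0=0$, and $\|w_l\|_*\le\|w_l\|_1\le77\sigma_l$ for every $l$. At the point $x=\frac14(e_\tau\pm z)$,

$$4h_l(x)=\begin{cases}\pm v_l\cdot z+6\nu_\tau,&l\in\{i,j\},\\ \pm v_l\cdot z-6\sigma_l,&\text{otherwise.}\end{cases}$$

Since $|v_l\cdot z|\le5\sigma_l$, every label outside the test has $4h_l(x)\le-\sigma_l$.

Suppose that $\tau$ satisfies (5). Let $y$ be the label of $x$, and let $y'$ be the other label of $\tau$. Then

$$4\big(h_y(x)-h_{y'}(x)\big)\ge\tfrac16\max\{\sigma_y,\sigma_{y'}\}.$$

Whichever of $y,y'$ has the smaller $\sigma$ satisfies $4h(x)\ge\nu_\tau\ge0$. In either case it follows that $4h_y(x)\ge\sigma_y/6$. Therefore, for every $l\ne y$,

$$h_y(x)-h_l(x)\ge\frac{\sigma_y+\sigma_l}{48}>\frac{77(\sigma_y+\sigma_l)}{4000}\ge\Delta\|w_y-w_l\|_*.$$

So $h$ has $\ell_\Delta=0$ on all but at most $2k$ examples. Together, the two directions turn the assumed algorithm into a $2\alpha(n+1)$-approximation for MMSA.

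*Consequences.* For every fixed $\delta\in(0,1)$, MMSA on formulas of size $n$ is NP-hard to approximate within $2^{(\log n)^{1-\delta}}$ (Dinur and Safra, 2004). Applying this with $\delta/2$ gives the first claim.

For the second claim we use a theorem of Manurangsi (2017). Assume Gap-ETH, and let $f(N)\to0$. Then no polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$-vertex subgraph has edge density at most $N^{-f(N)}$.

The property that a vertex set spans at least $\binom k2$ edges has a monotone circuit of polynomial size. It consists of one AND gate per edge, followed by a sorting network. A $k$-clique satisfies this circuit with $k$ true variables.

Conversely, suppose that a set of at most $Ck$ vertices satisfies it. A random $k$-subset of that set has expected edge density at least $1/(2C^2)$. An approximation of MMSA within $N^{o(1)}$ would therefore distinguish the two cases for some $f(N)\to0$, contradicting Gap-ETH. ∎
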